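# The Cost of Exact Independence in Private Gaussian Multi-sampling at Finite Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many records an $(\varepsilon,\delta)$-differentially private mechanism needs to generate $m\ge2$ exactly independent samples from an unknown $d$-dimensional Gaussian when it reads its input to finite precision. For Gaussians with bounded mean and well-conditioned covariance, fixed total variation error, sufficiently large $d$, and $\varepsilon\le1$, the answer is
$$\widetilde\Theta\left(\min\left\{md+\frac{d\sqrt m}{\varepsilon+\delta},\ \frac m\delta\right\}\right).$$
The lower bound holds however fine the precision is.

Zare Moayedi, Yassaee, and Ebrahimi [2026] showed that $\widetilde O(m+d\sqrt m/\varepsilon)$ exact real records suffice. For constant $\varepsilon>0$ and $\delta\le1/d$, our bound is $\widetilde\Theta(md)$, the cost of repeating a single-sampler $m$ times. Thus their saving cannot be retained at finite precision together with exact independence, although it survives if the outputs may be dependent.

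The same characterization holds with exact real inputs if independence must persist under arbitrarily small contamination. In either setting, $r$-wise independence with $2\le r\le m$ requires $\widetilde\Omega(\min\{d\sqrt{mr},m/\delta\})$ records.

## 1 Introduction

A private sampler turns sensitive records drawn from an unknown distribution $P$ into synthetic records that resemble new draws from $P$ [RSSS21]. Cheu and Nayak [CN25] formulated the version with $m$ outputs and required the outputs to be independent and identically distributed. Under this requirement, a permutation test or a distribution-free confidence bound applied to the outputs keeps its exact guarantee for the output distribution.

For a Gaussian in $\mathbb R^d$ with unknown covariance, one private sample costs $\widetilde O(d/\varepsilon)$ records [GHKM23, IKM25]. Using a separate block of records for each output gives independence at cost $\widetilde O(md/\varepsilon)$. Cheu and Nayak asked whether the factor $m$ is necessary, and whether dependent outputs would be cheaper. Zare Moayedi, Yassaee, and Ebrahimi [MYE26] answered both questions in the negative. They obtain exactly independent outputs from $\widetilde O(m+d\sqrt m/\varepsilon)$ records, and their matching lower bound allows dependence.

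Their sampler relies on two idealizations: the records are exactly Gaussian, and the mechanism has them as exact real numbers. Repetition on separate blocks gives independent outputs without either one.

> *Can the square-root dependence on $m$ be kept, together with exact independence, when the records are rounded or slightly non-Gaussian?*

**This work.** We show that it cannot. In large dimension, dropping either idealization replaces the additive term $m$ by $md$, up to logarithmic factors. The only exception is when releasing a random subset of $m$ records out of $m/\delta$ is cheaper.

Our **first** contribution is a pair of inequalities for private mechanisms whose outputs stay independent under small contamination. They say that each output responds to the data as though it had been computed from $n/m$ of the $n$ records. Neither inequality involves Gaussians.

Our **second** contribution is the resulting lower bound for Gaussians. It needs accuracy of only one output, and it extends to $r$-wise independence and to very small independence errors. It applies to rounded input because a finite-precision mechanism that is independent on Gaussians must be independent on every distribution.

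Our **third** contribution is a matching upper bound, obtained by assigning records to blocks at random.

### 1.1 Our results

A mechanism $M$ is a measurable randomized map from $(\mathbb R^d)^n$ to $(\mathbb R^d)^m$. We write $Y=(Y_1,\dots,Y_m)$ for its output. It is *$(\varepsilon,\delta)$-private* if $\Pr\{M(x)\in E\}\le e^\varepsilon\Pr\{M(x')\in E\}+\delta$ whenever $E$ is an event and the datasets $x,x'$ differ in one record.

**Definition 1.1 (Accuracy and independence).** Run $M$ on $X\sim P^{\otimes n}$.

- $M$ is *jointly $\alpha$-accurate* at $P$ if $\operatorname{TV}(\mathcal L(Y),P^{\otimes m})\le\alpha$. It is *marginally $\alpha$-accurate* at $P$ if $\operatorname{TV}(\mathcal L(Y_1),P)\le\alpha$.
- $M$ is *$(r,\eta)$-independent* at $P$ if there is a distribution $Q$ such that any $r$ distinct outputs have joint law within total variation $\eta$ of $Q^{\otimes r}$. It is *$r$-wise independent* if this holds with $\eta=0$, and *independent* if also $r=m$.

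A property holds on a family if it holds at every member.

Independence with joint accuracy is strong multi-sampling in [CN25]. Independence with marginal accuracy is weak multi-sampling.

**Definition 1.2 (Finite precision).** A *grid* consists of threshold sets $G_1,\dots,G_d\subset\mathbb R$, each with finitely many points in every bounded interval. Two points $x,x'\in\mathbb R^d$ lie in the same *cell* if $\mathbf 1\{x_l\ge t\}=\mathbf 1\{x'_l\ge t\}$ for all $l$ and all $t\in G_l$. A mechanism has *finite precision* if, for some grid, its output law depends on each record only through its cell.

The grid may depend on all the parameters, and internal arithmetic and outputs are unrestricted. The definition covers fixed-point and floating-point inputs of any length. The rule for boundary points is immaterial, since they have Gaussian probability zero.

No grid permits accuracy for Gaussians of arbitrarily small variance, so we use the family
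$$\mathcal G_d=\{\mathcal N(\mu,\Sigma):\ \|\mu\|\le1,\ \tfrac12I_d\preceq\Sigma\preceq2I_d\}.$$
Lower bounds for $\mathcal G_d$ also apply to all larger families. Let $\mathcal G_d^\gamma$ be the set of distributions within total variation $\gamma$ of a member of $\mathcal G_d$. Tildes hide logarithmic factors in $d$, $m$, $1/\alpha$, and $1/\delta$.

**Theorem 1.1 (Cost of exact independence, informal).** *Fix $0<\alpha<1$. Let $d\ge d_0(\alpha)$, $m\ge2$, $0\le\varepsilon\le1$, and $0<\delta<1$. Consider $(\varepsilon,\delta)$-private mechanisms that are jointly $\alpha$-accurate on $\mathcal G_d$, and impose either of the following requirements:*

1. *the mechanism has finite precision and is independent on $\mathcal G_d$;*
2. *the mechanism is independent on $\mathcal G_d^\gamma$ for some $\gamma>0$.*

*In both cases the optimal number of records is*
$$\widetilde\Theta_\alpha\left(\min\left\{md+\frac{d\sqrt m}{\varepsilon+\delta},\ \frac m\delta\right\}\right).$$
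*The lower bound needs only marginal accuracy.*

**Weaker forms of independence.** Under the same privacy and accuracy assumptions, Theorem 5.1 gives $n=\widetilde\Omega_\alpha(\min\{d\sqrt{mr},m/\delta\})$ when independence is relaxed to $r$-wise independence, $r\ge2$. It suffices that the mechanism be $(r,\gamma^2)$-independent on $\mathcal G_d^\gamma$ for a single $\gamma\le(dm)^{-3r}$. For comparison, the sampler of [MYE26] is $(m,n\gamma)$-independent on $\mathcal G_d^\gamma$. We do not prove a matching upper bound for $r\ll m$.

These lower bounds concern exact or very nearly exact independence. Independence up to error $\alpha$ follows from joint accuracy and remains cheap, as Table 1 shows.

**Table 1.** Records needed for joint accuracy on $\mathcal G_d$, with fixed $\alpha$, large $d$, $\varepsilon=1$, and $\delta\le1/d$.

| Input | Outputs | Reference | Records |
|---|---|---|---|
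| Exact | Independent on $\mathcal G_d$ | [MYE26] | $\widetilde O(m+d\sqrt m)$ |
| Finite precision | May be dependent | [MYE26] and Lemma 4.3 | $\widetilde O(m+d\sqrt m)$ |
| Finite precision | Independent on $\mathcal G_d$ | **This work** | $\widetilde\Theta(md)$ |
| Exact | Independent on $\mathcal G_d^\gamma$ | **This work** | $\widetilde\Theta(md)$ |
| Finite precision | $r$-wise independent on $\mathcal G_d$ | **This work** | $\widetilde\Omega(d\sqrt{mr})$ |

**Dependence helps polynomially.** Treating the rounded Gaussians as a family in their own right gives a separation with no restriction on the mechanism.

**Corollary 1.2.** *Let $d$ be large, and set $m=d^2$, $\varepsilon=1$, $\delta=d^{-4}$, $\alpha=1/10$, and $h=d^{-5}$. Consider the laws of $h\lfloor X/h\rfloor$ for $X\sim P\in\mathcal G_d$. Jointly $\alpha$-accurate private sampling from this family is possible with $\widetilde O(d^2)$ records. If the outputs must also be independent, $\Omega(d^3/\log d)$ records are necessary.*

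Without privacy, $m=d^2$ records suffice for independence. So privacy alone and independence alone are nearly free for this family, while the two together cost a factor of nearly $d$.

### 1.2 Additional related work

**Lower bounds for private sampling.** The closest result is the bound $\widetilde\Omega(m+\min\{d\sqrt m/(\varepsilon+\delta),m/\delta\})$ of [MYE26] for jointly accurate sampling of unrestricted Gaussians. Ghazi et al. [GHKM23] treat one output. Cheu and Nayak [CN25] give a Gaussian lower bound under concentrated privacy for $m>d$, which does not grow further with $m$. Asoodeh [Aso26] separates independent from dependent sampling in a local model. There the mechanism is given $P$ itself and must hide all of it, so there is no sample cost to compare.

**Methods.** Our hard prior, weighted direction, and integration by parts are adapted from [MYE26, Section 5.1], which builds on fingerprinting and score attacks [BUV18, CWZ23]. Differentiating along a contamination is the idea behind Hampel's influence function [Ham74]. Testing against the square of a combination of Krawtchouk polynomials comes from the linear programming bounds of coding theory [Del73, MRRW77]. Our upper bound is a fixed-block-size version of privacy amplification by random allocation [BKMTT20, FS25].

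**Rounding and completeness.** Work on finite-precision privacy has addressed the implementation of the privacy guarantee [Mir12, BV18]. Here rounding leaves privacy intact and affects independence. The tool we need is completeness of the order statistic. This is classical for nonparametric families [BBB60], and Mattner [Mat96] showed that it is generic among parametric ones. Appendix A proves the version we use.

**Organization.** Section 2 outlines the arguments, and Section 3 fixes notation. Sections 4 and 5 prove the upper and lower bounds.

## 2 Techniques

**Step 1: Independence limits the influence of a record.** Let $P'$ be $P$ with a fraction $\gamma$ of its mass moved to a point $x$. Then $P'^{\otimes n}\ge(1-\gamma)^nP^{\otimes n}$, and the output laws inherit this inequality. If they are $Q'^{\otimes m}$ and $Q^{\otimes m}$, evaluating on $E^m$ gives
$$Q'(E)\ge(1-\gamma)^{n/m}Q(E).$$
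This is what we would get if each output saw only $n/m$ records. To first order in $\gamma$, it says that planting $x$ in the dataset moves the law of one output by $O(1/m)$. The sampler of [MYE26] works at the larger scale $\varepsilon/\sqrt m$.

To handle $r$-wise independence, we turn each output into a fair random sign. Planting $x$ may bias the individual signs, but it leaves every parity of between $2$ and $r$ signs unbiased. Positivity of a suitable square then limits the bias to $O(1/\sqrt{mr})$.

**Step 2: A record rarely affects two outputs strongly.** The fingerprinting statistic is unbounded, so we also need to control rare events. By pairwise independence, planting one record almost never sends two outputs into a rare set. By privacy, it sends at least one there with probability little more than $\delta$. A given output therefore lands there with probability at most about $\delta/m$.

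**Step 3: Accuracy requires influence.** One accurate output must have total correlation $\Omega(d)$ with the records. Steps 1 and 2 bound this correlation by $\widetilde O(n/\sqrt{mr}+nd\delta/m)$, and the lower bound follows.

**Step 4: Rounding transfers independence to all inputs.** Independence at $P$ is a system of polynomial identities in $P$. Gaussians satisfy special identities, because $P^{\otimes n}$ is invariant under rotations of the records that fix their mean. The sampler of [MYE26] exploits this invariance. After rounding, no special identities remain, so a finite-precision mechanism that is independent on $\mathcal G_d$ is also independent at each $P'$ in Step 1.

## 3 Preliminaries

For a signed measure $\xi$, let $\|\xi\|$ be the total mass of $|\xi|$, so that $\|P-Q\|=2\operatorname{TV}(P,Q)$. For a probability measure $R$, write
$$\partial_N(R,\xi)=\sum_{j=1}^NR^{\otimes(j-1)}\otimes\xi\otimes R^{\otimes(N-j)}.$$
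If $N\|\xi\|\le1$, expanding the product gives
$$\bigl\|(R+\xi)^{\otimes N}-R^{\otimes N}-\partial_N(R,\xi)\bigr\|\le(1+\|\xi\|)^N-1-N\|\xi\|\le N^2\|\xi\|^2.\tag{1}$$

The privacy inequality is preserved by postprocessing and by averaging over pairs of neighboring datasets. Two laws that satisfy it are within total variation $1-e^{-\varepsilon}+\delta\le\varepsilon+\delta$. Logarithms are natural, and $a_+=\max\{a,0\}$.

We use the following result only for upper bounds.

**Fact 3.1** ([MYE26, Theorem 4.1 and Section 4.4.1]). *For $0<\alpha,\delta<1$ and $0\le\varepsilon\le1$, there is an $(\varepsilon,\delta)$-private mechanism with $\widetilde O(m+d\sqrt m/(\varepsilon+\delta))$ records that is jointly $\alpha$-accurate at every nonsingular Gaussian.*

For $m=1$ and $\varepsilon=1$, the bound $\widetilde O(d)$ is due to [IKM25].

## 4 Private Gaussian multi-sampling at finite precision

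**Theorem 4.1.** *Let $d,m\ge1$, $0<\alpha,\delta<1$, and $0\le\varepsilon\le1$. There is a finite-precision $(\varepsilon,\delta)$-private mechanism that is jointly $\alpha$-accurate on $\mathcal G_d$, is independent at every distribution, and uses*
$$\widetilde O\left(\min\left\{md+\frac{d\sqrt m}{\varepsilon+\delta},\ \frac m\delta\right\}\right)$$
*records.*

### 4.1 Random disjoint blocks

**Lemma 4.2.** *Let $K$ be a $(1,\delta/8)$-private mechanism with $b$ records and one output. Put $\ell=\log(4/\delta)$ and*
$$n=mb+\left\lceil\frac{48b\sqrt{m\ell}}{\varepsilon+\delta}\right\rceil.$$
*Fill $m$ blocks of $b$ slots with distinct records chosen uniformly at random, and run $K$ independently on each block. The resulting mechanism is $(\varepsilon,\delta)$-private and independent at every distribution.*

*Proof.* On input from $P^{\otimes n}$, every assignment of records to slots gives $m$ independent copies of the output of $K$ on $P^{\otimes b}$. This proves independence.

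For privacy, take two datasets that differ in record 1. Generate the assignment in two stages. First fill the slots uniformly from records $2,\dots,n$. Then, with probability $mb/n$, overwrite a uniformly random slot with record 1. The result is a uniform assignment. It suffices to prove privacy conditional on the first stage.

Let $A_j$ be the law of output $j$ without overwriting, and let $A=\bigotimes_jA_j$. Let $\widetilde A_j$ be its law given that a slot of block $j$ is overwritten. Then $\widetilde A_j(E)\le eA_j(E)+\delta/8$ for all $E$, so the measure $\min\{\widetilde A_j,eA_j\}$ has mass at least $1-\delta/8$. Increase it to a probability measure that is still at most $eA_j$. This measure is within total variation $\delta/8$ of $\widetilde A_j$ and has a density $\rho_j\in[0,e]$ relative to $A_j$.

The output law on the first dataset is therefore within $\delta/8$ of the law with density
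$$1+Z,\qquad Z=\frac bn\sum_j(\rho_j(y_j)-1),$$
relative to $A$. The second dataset gives a density $1+Z'$ relative to the same $A$.

Under $A$, the variable $W=Z-e^\varepsilon Z'$ is a sum of $m$ independent centered terms, each in an interval of length $12b/n$. Put $\lambda=6b\sqrt m/n\le(\varepsilon+\delta)/(8\sqrt\ell)$. Hoeffding's inequality gives
$$\mathbb E_A\bigl(1+Z-e^\varepsilon(1+Z')\bigr)_+\le\mathbb E_A(W-\varepsilon)_+\le\int_\varepsilon^\infty e^{-u^2/(2\lambda^2)}du\le2\lambda e^{-\varepsilon^2/(2\lambda^2)}.$$
If $\varepsilon\le\delta$, then $2\lambda\le\delta/2$. Otherwise $\lambda\le\varepsilon/(4\sqrt\ell)$, and the bound is at most $e^{-8\ell}\le\delta/2$. Restoring the two approximations gives additive error at most $\delta/2+(1+e)\delta/8\le\delta$. ∎

### 4.2 Rounding the input

To *dither* a point is to replace it by an independent uniform point of its cell in the grid $G_l=h\mathbb Z$.

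**Lemma 4.3.** *If $X\sim P\in\mathcal G_d$, the law of the dithered point is within total variation $hd$ of $P$.*

*Proof.* Let $p$ be the density of $P$, and let $T_l$ average over grid intervals in coordinate $l$. The dithered density is $T_1\cdots T_dp$. Each $T_l$ is a contraction in $L^1$, and
$$\|p-T_lp\|_1\le h\left\|\frac{\partial p}{\partial x_l}\right\|_1\le h\sqrt{(\Sigma^{-1})_{ll}}\le h\sqrt2.$$
Sum over $l$ and divide by two. ∎

*Proof of Theorem 4.1.* Apply Lemma 4.2 to the single-sampler of Fact 3.1 with error $\alpha/(2m)$, for which $b=\widetilde O(d)$. Its joint error is at most $\alpha/2$. Alternatively, as in [MYE26], release $m$ distinct uniformly random records out of $\lceil m/\delta\rceil$. This is $(0,\delta)$-private and has output law $P^{\otimes m}$ for every $P$.

Choose the cheaper mechanism, and dither every record with $h=\alpha/(2dn)$ before running it. The result has finite precision. Dithering acts separately on each record, so it preserves privacy and maps i.i.d. input to i.i.d. input. By Lemma 4.3, it adds at most $nhd=\alpha/2$ to the error. ∎

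Dithering the input of the mechanism in Fact 3.1 gives the second row of Table 1.

## 5 Lower bounds for independent sampling

The next theorem and Theorem 4.1 together give Theorem 1.1.

**Theorem 5.1.** *For every $0\le\alpha<1$ there are $c_\alpha>0$ and $d_0(\alpha)$ such that the following holds. Let $d\ge d_0(\alpha)$, $2\le r\le m$, $0\le\varepsilon\le1$, and $0<\delta<1$. Let $M$ be $(\varepsilon,\delta)$-private and marginally $\alpha$-accurate on $\mathcal G_d$.*

1. *If $M$ is $(r,\gamma^2)$-independent on $\mathcal G_d^\gamma$ for some $0<\gamma\le(dm)^{-3r}$, then*
$$n\ge c_\alpha\min\left\{\frac{d\sqrt{mr}}{\log(dm)},\ \frac m\delta\right\}.\tag{2}$$
2. *If $M$ is independent on $\mathcal G_d^\gamma$ for some $\gamma>0$, then*
$$n\ge c_\alpha\min\left\{\frac1{\log(m/\delta)}\left(md+\frac{d\sqrt m}{\varepsilon+\delta}\right),\ \frac m\delta\right\}.\tag{3}$$
3. *Suppose $M$ has finite precision. Then (2) holds if $M$ is $r$-wise independent on $\mathcal G_d$, and (3) holds if $M$ is independent on $\mathcal G_d$.*

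### 5.1 Independence limits the influence of a record

In this subsection $P$ is any distribution and $x$ is any point. Let $D_x$ be the point mass at $x$, and put $P_\gamma=(1-\gamma)P+\gamma D_x$.

Let $L_0$ be the output law on $P^{\otimes n}$. Let $L_x$ be the output law when a uniformly random record of that input is replaced by $x$. We write $\mathbb E_0,\Pr_0$ and $\mathbb E_x,\Pr_x$ for expectation and probability under these two laws. A superscript $J$ denotes the marginal on the outputs indexed by $J$. If $M$ is private, then $L_x$ and $L_0$ satisfy the privacy inequality in both directions.

**Lemma 5.2 (Planting one record).** *Suppose $M$ is $(r,\gamma^2)$-independent at $P$ and at $P_\gamma$, where $r\ge2$ and $\kappa:=12nr^2\gamma\le1$. Let $Q$ be the distribution in Definition 1.1 at $P$. There is a signed measure $\nu$ of total mass zero with $\|\nu\|\le3$ such that, whenever $1\le|J|\le r$,*
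$$\|L_0^J-Q^{\otimes|J|}\|\le\kappa,\qquad\|L_x^J-Q^{\otimes|J|}-\partial_{|J|}(Q,\nu)\|\le\kappa.\tag{4}$$

*Proof.* Let $L'$ be the output law on $P_\gamma^{\otimes n}$, and let $Q'$ be the distribution in Definition 1.1 at $P_\gamma$. Then
$$\|Q'-Q\|\le\|L'-L_0\|+4\gamma^2\le2n\gamma+4\gamma^2\le3n\gamma.$$
Set $\nu=(Q'-Q)/(n\gamma)$.

Apply (1) to $P$ and $\gamma(D_x-P)$, and pass the result through $M$. Apply it also to $Q$ and $n\gamma\nu$. We obtain
$$\|L'-L_0-n\gamma(L_x-L_0)\|\le4n^2\gamma^2,$$
$$\|Q'^{\otimes r}-Q^{\otimes r}-n\gamma\,\partial_r(Q,\nu)\|\le9n^2r^2\gamma^2.$$
For $|J|=r$, both $\|L_0^J-Q^{\otimes r}\|$ and $\|L'^J-Q'^{\otimes r}\|$ are at most $2\gamma^2$. Combining the four bounds and dividing by $n\gamma$ gives
$$\|L_x^J-L_0^J-\partial_r(Q,\nu)\|\le4n\gamma+9nr^2\gamma+4\gamma/n\le11nr^2\gamma.$$
Replacing $L_0^J$ by $Q^{\otimes r}$ proves (4) for $|J|=r$. Smaller sets follow by taking marginals, because $\nu$ has total mass zero. ∎

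**Lemma 5.3 (Bounded tests).** *Let $\phi:\mathbb R^d\to[-1,1]$ be measurable.*

1. *Under the assumptions of Lemma 5.2, if $\kappa m^{r/2}\le1/10$, then*
$$|\mathbb E_x\phi(Y_1)-\mathbb E_0\phi(Y_1)|\le\frac7{\sqrt{mr}}.$$
2. *If $M$ is $(\varepsilon,\delta)$-private and independent at $P_\gamma$ for all sufficiently small $\gamma\ge0$, then*
$$|\mathbb E_x\phi(Y_1)-\mathbb E_0\phi(Y_1)|\le\frac{7(\varepsilon+\delta)}{\sqrt m}.$$

*Proof.* Put $\psi=(\phi-\int\phi\,dQ)/2$, so that $|\psi|\le1$ and $\int\psi\,dQ=0$. Given $Y$, draw independent signs $\sigma_j\in\{-1,1\}$ with means $\psi(Y_j)$. Write $\sigma_J=\prod_{j\in J}\sigma_j$ and $a=\int\psi\,d\nu$.

Integrate $\prod_{j\in J}\psi(y_j)$ in (4). When $|J|\ge2$, every term of $Q^{\otimes|J|}+\partial_{|J|}(Q,\nu)$ contributes a factor $\int\psi\,dQ=0$. Hence
$$|\mathbb E_x\sigma_j-a|\le\kappa,\qquad|\mathbb E_x\sigma_J|\le\kappa\quad(2\le|J|\le r).\tag{5}$$

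*Part 1.* Replacing $\phi$ by $-\phi$ if needed, assume $a\ge0$. Let $s=\lfloor r/2\rfloor$ and $K_i=\binom mi^{-1/2}\sum_{|J|=i}\sigma_J$. Expand $(K_s-K_{s-1})^2$ using $\sigma_j^2=1$. It has degree at most $r$ and constant term $2$, and the absolute values of its coefficients sum to at most $4m^s$.

The terms of degree one come from the $s\binom ms$ pairs $J'\subset J$ with $|J'|=s-1$ and $|J|=s$. Their coefficients sum to
$$-2s\binom ms\Big/\sqrt{\binom ms\binom m{s-1}}=-2\sqrt{s(m-s+1)}.$$
By (5),
$$0\le\mathbb E_x(K_s-K_{s-1})^2\le2-2a\sqrt{s(m-s+1)}+4\kappa m^s.$$
Since $s\ge r/3$ and $m-s+1\ge m/2$, this gives $a\le1.2\sqrt{6/(mr)}\le3/\sqrt{mr}$. By (4), the difference in the statement is at most $2a+2\kappa$. The claim follows because $\kappa\le1/(10m)\le1/(10\sqrt{mr})$.

*Part 2.* Take $r=m$. Now $Q$ is the law of $Y_1$ under $L_0$, so the signs do not depend on $\gamma$ and are uniform under $L_0$. Let $\gamma\to0$ in (5). Under $L_x$, all parities of size at least two have mean zero, and all signs have the same mean
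$$a_0=\tfrac12\bigl(\mathbb E_x\phi(Y_1)-\mathbb E_0\phi(Y_1)\bigr).$$
Thus the sign vector has density $1+a_0\sum_j\sigma_j$ relative to the uniform law.

The sum of $m$ uniform signs has second moment $m$ and fourth moment at most $3m^2$. By Hölder's inequality, its absolute mean is at least $\sqrt{m/3}$. The two laws of the sign vector are therefore at total variation distance at least $|a_0|\sqrt{m/12}$. Privacy bounds this distance by $\varepsilon+\delta$, so $2|a_0|\le7(\varepsilon+\delta)/\sqrt m$. ∎

**Lemma 5.4 (Rare events).** *Under the assumptions of Lemma 5.2, suppose $M$ is $(\varepsilon,\delta)$-private with $\varepsilon\le1$. For every measurable $E\subseteq\mathbb R^d$,*
$$\Pr\nolimits_x\{Y_1\in E\}\le\frac\delta m+3m\Pr\nolimits_0\{Y_1\in E\}+5m\kappa.$$

*Proof.* Let $p=Q(E)$, and let $N$ count the outputs in $E$. Using (4), privacy, and $|\nu(E)|\le3/2$, we have
$$\mathbb E_xN\ge m\bigl(\Pr\nolimits_x\{Y_1\in E\}-2\kappa\bigr),$$
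$$\Pr\nolimits_x\{N\ge1\}\le em(p+\kappa)+\delta,$$
$$\mathbb E_x\binom N2\le\binom m2\bigl(p^2+2p\nu(E)+\kappa\bigr)\le\binom m2(4p+\kappa).$$
Every nonnegative integer $N$ satisfies $N\le\mathbf 1\{N\ge1\}+\binom N2$. Taking expectations and dividing by $m$ gives
$$\Pr\nolimits_x\{Y_1\in E\}\le\frac\delta m+(2m-2+e)p+\left(2+e+\frac{m-1}2\right)\kappa.$$
Now use $p\le\Pr_0\{Y_1\in E\}+\kappa$ and $m\ge2$. ∎

### 5.2 One accurate output must correlate with the records

We adapt the one-output case of [MYE26, Section 5.1], adding a cutoff so that only members of $\mathcal G_d$ matter.

Set $\beta=1-\alpha$, $k=\lfloor d/2\rfloor$, and $\theta=1/(16\sqrt k)$. For $B\in\mathbb R^{k\times k}$, let $P_B$ be the law of $(z,\theta Bz+g)$, where $z$ and $g$ are independent standard Gaussians in $\mathbb R^k$. If $d$ is odd, the last coordinate is a further independent standard Gaussian. When $\|B\|_{\rm op}\le4\sqrt k$, the linear map defining $P_B$ has singular values in $[3/4,5/4]$, so $P_B\in\mathcal G_d$.

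For an output $y$, let $v$ and $u$ be its first and second blocks scaled to unit length. Zero blocks stay zero. Define
$$\omega(B,y)=\min\bigl\{1,(4-\|B\|_{\rm op}/\sqrt k)_+\bigr\}\cdot\min\bigl\{1,(u^\top Bv)_+\bigr\}.$$
Given $B$, a record $x$ determines its vectors $z$ and $g$. Put
$$f_{B,x}(y)=\omega(B,y)\,\langle u,g\rangle\langle v,z\rangle.$$

**Lemma 5.5.** *Let $B$ have independent standard Gaussian entries, and let $X\sim P_B^{\otimes n}$ and $Y=M(X)$. If $M$ is marginally $\alpha$-accurate on $\mathcal G_d$ and $d\ge d_0(\alpha)$, then*
$$\sum_{i=1}^n\mathbb Ef_{B,X_i}(Y_1)\ge\frac{\beta k}3.$$

*Proof.* First let $y$ be a true draw from $P_B$. Then $\xi=Bv$ is standard Gaussian and independent of $z$ and $g$. With $\lambda=\theta\|z\|$,
$$u^\top Bv=\frac{\langle\xi,\lambda\xi+g\rangle}{\|\lambda\xi+g\|}.$$
As $k\to\infty$, the law of large numbers gives $\lambda\to1/16$ and $u^\top Bv/\sqrt k\to1/\sqrt{257}$ in probability. Also $\Pr\{\|B\|_{\rm op}>3\sqrt k\}\le e^{-k/2}$, by the standard norm bound for Gaussian matrices. So the event
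$$\{\|B\|_{\rm op}\le3\sqrt k,\ \ u^\top Bv\ge\sqrt k/17\}$$
has probability tending to one.

For each $B$ with $\|B\|_{\rm op}\le3\sqrt k$, replacing $y$ by $Y_1$ changes the conditional probability by at most $\alpha$. For large $k$, the event thus has probability at least $\beta/2$ for $Y_1$, and $\omega=1$ on it. Since $\omega\,u^\top Bv$ is never negative,
$$\mathbb E[\omega\,u^\top Bv]\ge\beta\sqrt k/34.$$

Now fix $(X,Y)$. The conditional density of $B$ is Gaussian, with logarithmic gradient $-B+\theta\sum_ig_iz_i^\top$. Integrate the bounded Lipschitz field $B\mapsto\omega(B,Y_1)uv^\top$ by parts against this density, and average over $(X,Y)$. This gives
$$\theta\sum_i\mathbb Ef_{B,X_i}(Y_1)=\mathbb E[\omega\,u^\top Bv]-\mathbb E\langle\nabla_B\omega,uv^\top\rangle.$$
The function $\omega$ is $2$-Lipschitz in $B$ for the Frobenius norm. The right side is therefore at least $\beta\sqrt k/34-2$, which exceeds $\beta\sqrt k/48$ for large $k$. Divide by $\theta$. ∎

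### 5.3 The lower bound under contamination

*Proof of Theorem 5.1, parts 1 and 2.* Suppose that Lemma 5.4 applies at every $P\in\mathcal G_d$ and every $x$, with $5mn\kappa\le\beta/12$. Suppose also that Lemma 5.3 gives a common bound $\Delta$ there. We check these conditions at the end.

Fix $B$ with $\|B\|_{\rm op}\le4\sqrt k$; for other $B$ we have $f_{B,x}=0$. Use the notation of Section 5.1 with $P=P_B$. By the definition of $L_x$,
$$\sum_i\mathbb E[f_{B,X_i}(Y_1)\mid B]=n\int\mathbb E_xf_{B,x}(Y_1)\,dP_B(x).$$

Let $\tau=2\log(36mn/\beta)$, and let $f^\tau$ be $f=f_{B,x}$ clipped to $[-\tau,\tau]$. Then $|f-f^\tau|\le\|g\|\|z\|\mathbf 1\{|f|>\tau\}$. Apply Lemma 5.3 to $f^\tau/\tau$ and Lemma 5.4 to $\{|f|>\tau\}$:
$$\mathbb E_xf(Y_1)\le\mathbb E_0f^\tau(Y_1)+\tau\Delta+\|g\|\|z\|\left(\frac\delta m+5m\kappa+3m\Pr\nolimits_0\{|f(Y_1)|>\tau\}\right).$$

Average over $x\sim P_B$. In the terms involving $L_0$, the output is independent of $(g,z)$. The first term averages to zero by the symmetry $g\mapsto-g$. Given the output, $|f|$ is at most $|\zeta_1\zeta_2|\le(\zeta_1^2+\zeta_2^2)/2$ for independent standard Gaussians $\zeta_1,\zeta_2$. It therefore exceeds $\tau$ with probability at most $e^{-\tau}$.

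Since $\mathbb E\|g\|^2\|z\|^2=k^2$, Cauchy–Schwarz and Lemma 5.5 give
$$\frac{\beta k}3\le n\tau\Delta+\frac{nk\delta}m+5mnk\kappa+3mnk\,e^{-\tau/2}.$$
Each of the last two terms is at most $\beta k/12$. Hence
$$n\ge\frac\beta{12}\min\left\{\frac k{\tau\Delta},\ \frac m\delta\right\}.\tag{6}$$

For part 1 we may assume $n\le dm$, since otherwise (2) is immediate. Then $\tau=O_\alpha(\log(dm))$ and $\kappa\le12dm^3(dm)^{-3r}$. As $r\ge2$,
$$\kappa m^{r/2}\le12d^{-5},\qquad5mn\kappa\le60d^{-4}.$$
All the conditions hold for large $d$, with $\Delta=7/\sqrt{mr}$. Since $k\ge d/3$, inequality (6) gives (2).

For part 2 we may assume $n\le m/\delta$, so $\tau=O_\alpha(\log(m/\delta))$. Take $r=m$ and $\gamma$ small enough to meet the conditions on $\kappa$. Both parts of Lemma 5.3 apply, giving $\Delta=7\min\{1/m,(\varepsilon+\delta)/\sqrt m\}$. Then (6) gives (3). ∎

### 5.4 The lower bound at finite precision

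The following lemma is proved in Appendix A.

**Lemma 5.6.** *Fix a grid and $N\ge1$. Let $f:(\mathbb R^d)^N\to\mathbb R$ be bounded, symmetric in its $N$ records, and dependent on each record only through its cell. If $\int f\,dP^{\otimes N}=0$ for every $P\in\mathcal G_d$, then $f=0$.*

*Proof of Theorem 5.1, part 3.* Suppose $M$ has finite precision and is $r$-wise independent on $\mathcal G_d$. Fix distinct indices $j_1,\dots,j_r$ and measurable sets $E_1,\dots,E_r$. For $r$ datasets $x^{(1)},\dots,x^{(r)}$, define
$$f(x^{(1)},\dots,x^{(r)})=\Pr\{M(x^{(1)})_{j_i}\in E_i\text{ for all }i\}-\prod_{i=1}^r\Pr\{M(x^{(i)})_1\in E_i\}.$$
For every input distribution $P$,
$$\int f\,dP^{\otimes nr}=\Pr\{Y_{j_i}\in E_i\text{ for all }i\}-\prod_i\Pr\{Y_1\in E_i\}.$$
This vanishes on $\mathcal G_d$. Averaging $f$ over permutations of its $nr$ records does not change the integral, and by Lemma 5.6 the average is identically zero. So the right side vanishes for every $P$.

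Rectangles determine a law, so $M$ is $r$-wise independent at every distribution. Part 1 gives (2), and part 2 gives (3) when $r=m$. ∎

*Proof of Corollary 1.2.* For the upper bound, dither the records, run the mechanism of Fact 3.1 with error $\alpha/2$, and round the outputs. Here $n=\widetilde O(d^2)$, and the error is at most $\alpha/2+nhd\le\alpha$.

For the lower bound, take an independent sampler for the rounded family. Round the input before running it, and dither each output afterwards. The resulting private mechanism has finite precision and is independent on $\mathcal G_d$. Its marginal error is at most $\alpha+hd\le1/5$. Apply (2) with $r=m=d^2$. ∎

## 6 Conclusion

For private sampling of high-dimensional Gaussians, exact independence is nearly free when the records are exactly Gaussian and exactly known. With rounding or contamination, and with constant $\varepsilon>0$ and $\delta\le1/d$, separate blocks are optimal up to logarithmic factors. We leave open whether $\widetilde O(m+d\sqrt{mr})$ records suffice for $r$-wise independence in this regime, even when $r=2$.

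## A Supporting estimates for the lower bound

To prove Lemma 5.6, we shrink the covariance to zero and expand the integral in iterated Gaussian integrals. We first show that these cannot cancel one another.

### A.1 Iterated Gaussian integrals

A *word* $w$ is a finite sequence of positive reals, called its letters, and $|w|$ is their sum. Write $\lambda w$ for $w$ with the letter $\lambda$ placed in front. Define
$$I_\varnothing=1,\qquad I_{\lambda w}(s)=\int_s^\infty e^{-\lambda u^2/2}I_w(u)\,du.$$

**Lemma A.1.** *Let $H=\sum_wc_wI_w$ be a finite real linear combination with $c_{w_0}\ne0$. There is a constant $C$ such that $|H(s)|\ge s^{-C}e^{-|w_0|s^2/2}$ for all large $s$.*

*Proof.* Define formal power series $A_w$ in $1/s$ by $A_\varnothing=1$ and
$$|\lambda w|\,sA_{\lambda w}-A_{\lambda w}'=A_w.\tag{7}$$
This equation determines the coefficients of $A_{\lambda w}$ one at a time.

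*Asymptotic expansion.* We claim that $A_w$ is the asymptotic series of $e^{|w|s^2/2}I_w(s)$ as $s\to\infty$. Assume this for $w$. Put $\rho=|\lambda w|$, and let $T$ be $A_{\lambda w}$ truncated after the term $s^{-q}$. By (7), the derivative of $I_{\lambda w}-e^{-\rho s^2/2}T$ is $O(s^{-q}e^{-\rho s^2/2})$. Integrating from $s$ to infinity shows that the difference is $O(s^{-q-1}e^{-\rho s^2/2})$. This proves the claim.

*Linear independence.* We show that the $A_w$ are linearly independent over the rational functions $\mathbb R(s)$. The argument follows the one for hyperlogarithms in [DDMS11].

Restrict to a finite alphabet, and order words by length and then lexicographically. Suppose there is a nontrivial relation $\sum_wR_wA_w=0$. Choose one whose largest word $w^*$ is as small as possible, and normalize it so that $R_{w^*}=1$. Clearly $w^*\ne\varnothing$.

Apply $d/ds-|w^*|s$ to the relation. By (7), the new coefficient of $A_w$ is
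$$R_w'+(|w|-|w^*|)sR_w-\sum_\lambda R_{\lambda w}.\tag{8}$$
It vanishes for $w\ge w^*$, so by minimality it vanishes for all $w$.

If $w$ has the same length as $w^*$, the sum in (8) is zero. A nonzero rational function $R$ has $R'/R\to0$ at infinity. So for such words, $R_w=0$ unless $|w|=|w^*|$.

Write $w^*=\lambda^*v$. We have just shown that $R_{\lambda v}=0$ for $\lambda\ne\lambda^*$, so (8) at $v$ gives
$$R_v'-\lambda^*sR_v=1.$$
A pole of $R_v$ in the complex plane would give an uncancelled pole of $R_v'$, so $R_v$ is a polynomial. The left side is then zero or has positive degree, a contradiction.

*Conclusion.* Let $\rho\le|w_0|$ be the least value of $|w|$ with $c_w\ne0$. The series $\sum_{|w|=\rho}c_wA_w$ is nonzero. Hence $H(s)\sim cs^{-j}e^{-\rho s^2/2}$ for some $c\ne0$ and $j\ge0$. ∎

### A.2 Proof of Lemma 5.6

Since $f$ is bounded, $\int f\,dP^{\otimes N}$ is a real-analytic function of $(\mu,\Sigma)$ on the connected set $\Sigma\succ0$. It vanishes on an open subset, so it vanishes for every nonsingular Gaussian. Suppose that $f\ne0$.

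**Choosing the Gaussian.** A *step* is a tuple $(S,a,l,t)$ with $S\subset[d]$, $a\in\prod_{j\in S}G_j$, $l\notin S$, and $t\in G_l$. For $X\sim\mathcal N(\mu,\Sigma)$, its *height* is
$$\zeta=\frac{t-\mathbb E[X_l\mid X_S=a]}{\sqrt{\operatorname{Var}(X_l\mid X_S)}}.$$
The square $\zeta^2$ is a nonzero rational function of $(\mu,\Sigma)$, and this function determines the step:

- At $\Sigma=I$ it equals $(t-\mu_l)^2$, which identifies $l$ and $t$.
- For $j\ne l$, take $\mu_l=t$ and $\Sigma=I+(e_je_l^\top+e_le_j^\top)/2$. It equals $(a_j-\mu_j)^2/3$ if $j\in S$, and zero otherwise. This identifies $S$ and $a$.

There are countably many steps. We can therefore fix $(\mu,\Sigma)$, outside a null set, so that the squared heights are positive and pairwise distinct. Let $P_s=\mathcal N(\mu,\Sigma/s^2)$ for $s>0$.

**Faces and jumps.** A *face* $F$ fixes, in each record $i$, a set $S_i$ of coordinates at threshold values $a_i$. The *jump* of a function across a threshold is its value at the threshold minus its limit from below in that coordinate. Let $\Delta_Ff$ be the result of taking jumps in all the fixed coordinates. It is a function of the free coordinates and does not depend on the order of the jumps.

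Let $o_F$ be the conditional mean of $P_s^{\otimes N}$ given the fixed coordinates. It does not depend on $s$. Since heights are nonzero, no free coordinate of $o_F$ lies on a threshold. Put $c_F=\Delta_Ff(o_F)$.

Among faces with $\Delta_Ff\not\equiv0$, choose $F^*$ with the most fixed coordinates. Then $\Delta_{F^*}f$ has no jumps, so it is a nonzero constant and $c_{F^*}\ne0$. By symmetry of $f$, we may assume that its sets satisfy $|S_1|\ge\dots\ge|S_N|$.

A *chain* starts from the face with nothing fixed and fixes one coordinate at a time. Each move is a step applied to one record, with $(S,a)$ describing what that record has fixed so far. The *word* of a chain lists the squared heights of its steps. Let $w_0$ be the word of a chain that reaches $F^*$ by completing record 1, then record 2, and so on.

**Reduction to a finite grid.** Choose a box $[-R,R]^{Nd}$ that contains $o_{F^*}$ in its interior and whose complement has $P_s^{\otimes N}$-probability $O(e^{-(|w_0|+1)s^2/2})$. Replace $f$ by its composition with coordinatewise clipping to this box. The new $f$ is symmetric, is constant on the cells of a finite grid, and has the same $c_{F^*}$. It satisfies
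$$\int f\,dP_s^{\otimes N}=O\bigl(e^{-(|w_0|+1)s^2/2}\bigr).\tag{9}$$

**Expanding the integral.** Let $H_F(s)$ be the conditional expectation of $\Delta_Ff$ under $P_s^{\otimes N}$, given the coordinates fixed by $F$. Then $H_F(s)\to c_F$ as $s\to\infty$, and
$$H_F'(s)=-\sum_{F'}\frac\zeta{\sqrt{2\pi}}\,e^{-\zeta^2s^2/2}H_{F'}(s).\tag{10}$$
Here $F'$ ranges over the faces obtained from $F$ by one move, and $\zeta$ is the height of that move.

To verify (10), note that $\Delta_Ff$ is a linear combination of products of indicators $\mathbf 1\{x_{il}\ge t\}$ in distinct free coordinates. The conditional expectation of one such product is $\Pr\{Z_j\ge s\zeta_j\text{ for all }j\}$, where $Z$ is a nonsingular Gaussian vector with standard marginals whose law does not depend on $s$. Its derivative is
$$-\sum_j\frac{\zeta_j}{\sqrt{2\pi}}\,e^{-\zeta_j^2s^2/2}\Pr\{Z_{j'}\ge s\zeta_{j'}\text{ for all }j'\ne j\mid Z_j=s\zeta_j\}.$$
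The jump of the product across its $j$th threshold is the product of the other indicators, and all its other jumps vanish. This proves (10).

Integrating (10) from infinity and iterating gives the finite expansion
$$\int f\,dP_s^{\otimes N}=\sum_{\text{chains}}c_F\left(\prod_j\frac{\zeta_j}{\sqrt{2\pi}}\right)I_w(s).\tag{11}$$
In each term, $F$ is the last face of the chain, the $\zeta_j$ are its heights, and $w$ is its word. The empty chain is included.

**A coefficient that cannot cancel.** Consider any chain with word $w_0$. Squared heights determine steps, so it uses the same steps as our chosen chain, possibly on different records. We follow it move by move.

A step with $S=\varnothing$ must start an untouched record. A step with $S\ne\varnothing$ in the $i$th group needs a record with exactly $|S|$ fixed coordinates, where $0<|S|<|S_i|$. By induction, the records used by earlier groups have at least $|S_i|$ fixed coordinates, and untouched records have none. So the step must continue the most recently started record.

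Every chain with word $w_0$ thus ends at $F^*$, up to a permutation of the records. By symmetry, all such chains contribute the same nonzero amount to the coefficient of $I_{w_0}$ in (11). Lemma A.1 now contradicts (9). ∎
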